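# Optimal exchange schedules for a distributed particle filter on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local exchange particle filter, $m$ processors on a ring each hold $M$ particles and pass some to a neighbour at every step. Heine and Whiteley (2017) showed that its asymptotic variance, as $m\to\infty$, can grow exponentially over time. We ask how slow this growth can be made by changing the pattern of interaction. We consider strongly mixing, non-degenerate hidden Markov models, and patterns given by spatially periodic, doubly stochastic matrices of bandwidth $O(M)$, which may vary in time but are fixed in advance. The optimal exponential growth rate is $\exp(-\Theta(\sqrt M))$, whereas the rate for local exchange is at least of order $M^{-2}$. Correspondingly, order $(\log n)^2$ particles per processor are necessary and sufficient to keep the asymptotic variance bounded up to time $n$. The optimal order is attained with exactly the communication of a local exchange filter. We also give a single, time-independent matrix whose rate is at most $C\exp(-cM^{1/15})$.

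*Keywords:* hidden Markov model, particle filter, asymptotic variance, local exchange, colliding Markov chains, entropy

## 1. Introduction

Resampling keeps a particle filter stable over long times, and it is also the step which obstructs parallel implementation. Bolić et al. [1] proposed to resample within each processor and then pass a few particles between neighbours. We call the version on a ring the local exchange particle filter (LEPF).

Heine and Whiteley [9] proved a central limit theorem for the LEPF, with $M$ particles per processor and the number of processors tending to infinity. They expressed the asymptotic variance $\sigma_n^2$ at time $n$ through the collisions of two independent Markov chains, and gave examples in which it grows exponentially. In their simplified model, independent filters need $M$ of order $n$ to keep $\sigma_n^2$ bounded, and their numerical evaluations suggest the same scaling for the LEPF. They also raised the problem of choosing better interaction matrices.

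The known remedies give up locality or a pattern fixed in advance. Whiteley, Lee and Heine [14] adapt the interaction to the effective sample size. Sen [12] uses expander graphs, and Heine, Whiteley and Cemgil [10] use butterfly networks. Both of these need connections of unbounded length when laid out on a ring.

We keep the ring and ask the following question. *If interaction must be local and planned in advance, how many particles does each processor need in order to keep the asymptotic variance bounded for $n$ steps?* Under the assumptions of Section 2, the answer is of order $(\log n)^2$.

The paper is organised as follows. Section 2 introduces the model and the class of algorithms. Section 3 states the main results and reduces them to statements about Markov chains:

- Theorem 1 is a lower bound for every interaction pattern in the class.
- Theorem 2 matches it by an algorithm which sends the same messages as an LEPF, but sometimes resamples the received particles separately.
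- Theorem 3 gives a weaker, still superpolynomial, improvement using one fixed matrix of the kind considered in [9].

Section 4 proves an inequality for the entropy of doubly stochastic chains on $\mathbb Z$, on which the lower bound rests. Section 5 contains the constructions and Section 6 discusses the results.

We should say which ingredients are borrowed. The link between variance and collisions comes from [2, 9]. A chain with bounded steps visits at most $O(t)$ possible sites at time $t$, which forces order $\log n$ expected collisions; see [8, Proposition 1.5] for a related infinite-collision theorem. To our knowledge the sharp order $(\log n)^2$ is new, as a lower bound and as an upper bound. Our entropy argument uses a comparison of inversions with displacement in the spirit of [4], and the conditionally independent trials of Tao's entropic Balog–Szemerédi–Gowers lemma [13]. The use of two opposing lanes to mix quickly at a single scale goes back to [5]. Our construction has to mix at all scales at once. Theorem 3 uses a theorem of Feige [7] on graph bandwidth.

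### Notation

We write $[k]=\{1,\dots,k\}$, $\operatorname{osc}(\varphi)=\sup_{x,y}|\varphi(x)-\varphi(y)|$ and $\operatorname{sgn}(0)=0$. The letters $c,C$ denote positive constants whose values may change between occurrences.

A matrix $P$ indexed by $\mathbb Z$ has *period* $L$ if $P(x+L,y+L)=P(x,y)$, and *bandwidth* at most $\beta$ if $P(x,y)=0$ whenever $|x-y|>\beta$. Let $\mathcal D_L$ be the set of doubly stochastic matrices with period $L$ and finite bandwidth. The mean displacement and mean entropy of $P\in\mathcal D_L$ are
$$
D(P)=\frac1L\sum_{x\in[L]}\sum_yP(x,y)|x-y|,\qquad H(P)=-\frac1L\sum_{x\in[L]}\sum_yP(x,y)\log P(x,y).
$$
We shall use the elementary facts
$$
D(PQ)\le D(P)+D(Q),\qquad H(PQ)\ge H(P),\qquad e^{H(P)}\le e\,(2D(P)+3).\tag{1}
$$
The last follows by comparing each row with the distribution proportional to $\exp(-|x-y|/(D(P)+1))$. Multiplying by a doubly stochastic matrix, on either side, cannot increase the largest entry of a matrix.

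## 2. Filtering framework and exchange schedules

Consider a hidden Markov model on a Polish space, with initial law $\pi_0$ and transition kernel $f$. Fix an observation sequence, with bounded, positive likelihood functions $g_n$. Put $Q_n(x,dy)=g_{n-1}(x)f(x,dy)$ and $\gamma_n=\pi_0Q_1\cdots Q_n$. The prediction filter is $\pi_n=\gamma_n/\gamma_n(1)$. Define
$$
\bar Q_n=\frac{Q_n}{\pi_{n-1}(g_{n-1})},\qquad \bar Q_{t,n}=\bar Q_{t+1}\cdots\bar Q_n,\qquad h_{t,n}=\bar Q_{t,n}(1),
$$
with $\bar Q_{n,n}$ the identity. We fix a bounded measurable test function $\varphi$, and use the mixing condition of [9].

**Assumption 1.** There are $\delta,\epsilon\ge1$ such that $g_n(x)\le\delta g_n(y)$ and $f(x,\cdot)\le\epsilon f(y,\cdot)$ for all $n,x,y$.

Write $\kappa=\delta\epsilon$. Then $h_{t,n}(x)\le\kappa h_{t,n}(y)$ and $\pi_t(h_{t,n})=1$, so $h_{t,n}\le\kappa$.

Lower bounds require some non-degeneracy, since constant likelihoods give constant weights. Let
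$$
V_n=\frac1n\sum_{t=0}^{n-1}\operatorname{Var}_{\pi_t}(h_{t,n}).
$$

**Assumption 2.** There is $v>0$ such that $V_n\ge v$ and $\operatorname{Var}_{\pi_n}(\varphi)\ge v$ for all large $n$.

The quantity $nV_n$ is the relative asymptotic variance of the ordinary bootstrap estimate of $\gamma_n(1)$ [3], so the first condition says that this variance grows linearly. In the simplified model of [9], where $f(x,\cdot)=\pi_0$ and $g_n=g$, Assumption 2 holds whenever $g$ and $\varphi$ are not $\pi_0$-almost surely constant.

A *schedule* is a deterministic sequence $\alpha=(\alpha_t)_{t\ge1}$ in $\mathcal D_L$, for some $L$. For $N$ a multiple of $L$, we wrap it around a ring by setting $\alpha_t^{ij}=\sum_k\alpha_t(i,j+kN)$ for $i,j\in[N]$. It then defines the following instance of the $\alpha$SMC algorithm of [14].

**Algorithm 1.** Set $W_0^i=1$ and sample $\zeta_0^i\sim\pi_0$ independently. For $t\ge1$, set
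$$
W_t^i=\sum_j\alpha_t^{ij}W_{t-1}^jg_{t-1}(\zeta_{t-1}^j),\qquad 
\eta_t^i=\frac1{W_t^i}\sum_j\alpha_t^{ij}W_{t-1}^jQ_t(\zeta_{t-1}^j,\cdot),
$$
and sample $\zeta_t^i\sim\eta_t^i$, independently given the past. Output $\pi_n^N=\sum_iW_n^i\delta_{\zeta_n^i}/\sum_iW_n^i$.

If processors hold $M$ consecutive particles and interact only with their neighbours, the bandwidth is less than $2M$. The LEPF with exchange parameter $\theta\in[M-1]$ is the constant schedule
$$
\alpha(i,j)=M^{-1}\,\mathbb I\big[\lfloor(i-1)/M\rfloor=\lfloor(j-\theta-1)/M\rfloor\big].
$$

We shall need a small modification of the case $\theta=M/2$. Let $M=2K$ and divide the particles into consecutive half-groups of size $K$, so that processor $k$ holds half-groups $2k$ and $2k+1$. At every step it sends half-group $2k$ to one neighbour and receives half-group $2k+2$ from the other. It then generates its new half-groups in one of three ways:

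1. both are resampled from the union of the old half-groups $2k+1$ and $2k+2$;
2. the new $2k$ is resampled from the old $2k+1$, and the new $2k+1$ from the old $2k+2$;
3. the new $2k$ is resampled from the old $2k+2$, and the new $2k+1$ from the old $2k+1$.

A *pooling schedule* prescribes one of these choices for each time and processor, with a common period in the processor index. Its bandwidth is at most $3M/2-1$. Always making the first choice gives the LEPF, and the communication is the same whichever choices are made.

## 3. Growth of the asymptotic variance

### 3.1. Statement of the main results

The central limit theorem of [9] extends to schedules. A short proof is in the Appendix.

**Proposition 1.** *Under Assumption 1, for every schedule and every $n$, the error $\sqrt N(\pi_n^N(\varphi)-\pi_n(\varphi))$ converges in distribution to $\mathcal N(0,\sigma_n^2)$ for some $\sigma_n^2\ge0$, as $N\to\infty$ through multiples of $L$.*

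Our lower bound does not need a bound on the bandwidth, only on the average distance that particles travel. It therefore also covers occasional long-range exchanges.

**Theorem 1.** *Let Assumption 1 hold and let $v>0$. There is $C=C(\delta,\epsilon,v)$ with the following property. If $V_n\ge v$, $\beta\ge1$, and the schedule satisfies $n^{-1}\sum_{t=1}^nD(\alpha_t)\le\beta$, then*
$$
\sigma_n^2\ \ge\ \frac{\operatorname{Var}_{\pi_n}(\varphi)}{C\beta n}\,\exp\!\big(n\,e^{-C\sqrt\beta}\big).
$$

**Theorem 2.** *Let Assumption 1 hold. There are $c,C$, depending only on $\delta,\epsilon$, such that for every even $M$ some pooling schedule satisfies*
$$
\sigma_n^2\ \le\ C\operatorname{osc}(\varphi)^2\exp\!\big(Cn\,e^{-c\sqrt M}\big)\qquad\text{for all }n.
$$
*The schedule depends only on $M$ and $\kappa$.*

**Theorem 3.** *Let Assumption 1 hold. There are $c,C$, depending only on $\delta,\epsilon$, such that for every $\beta\ge1$ some constant schedule of bandwidth at most $\beta$ satisfies*
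$$
\sigma_n^2\ \le\ C\operatorname{osc}(\varphi)^2\exp\!\big(Cn\,e^{-c\beta^{1/15}}\big)\qquad\text{for all }n.
$$

Write $\Lambda(\alpha)=\limsup_n n^{-1}\log\sigma_n^2$ for the growth rate. Theorems 1 and 2 immediately give the answer to our question.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold with constants depending only on $\delta,\epsilon,v$.*

*(a) For $\beta\ge2$, the infimum of $\Lambda(\alpha)$ over schedules of bandwidth at most $\beta$ lies between $e^{-C\sqrt\beta}$ and $Ce^{-c\sqrt\beta}$.*

*(b) For every $n\ge2$, some pooling schedule with $M\le C(\log n)^2$ has $\max_{t\le n}\sigma_t^2\le C\operatorname{osc}(\varphi)^2$. For all large $n$, every schedule of bandwidth at most $c(\log n)^2$ has $\sigma_n^2\ge\exp(\sqrt n/2)$.*

### 3.2. Collisions, entropy and the proofs of the main results

Under $\mathbb E^s_{i,j}$, let $I$ and $J$ be independent chains running backwards in time from $I_s=i$ and $J_s=j$, each using $\alpha_t$ to pass from time $t$ to time $t-1$. The next result, proved in the Appendix, compares a general model with the simplified one of [9].

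**Proposition 2.** *Let Assumption 1 hold and put $c_{t,n}=\operatorname{Var}_{\pi_t}(h_{t,n})/(\epsilon\kappa^2)$. Then*
$$
\sigma_n^2\ge\frac{\operatorname{Var}_{\pi_n}(\varphi)}{\epsilon L}\sum_{i\in[L]}\mathbb E^n_{i,i}\prod_{t=0}^{n-1}\big(1+c_{t,n}\mathbb I[I_t=J_t]\big),\tag{2}
$$
$$
\sigma_n^2\le\kappa^2\epsilon^2\operatorname{osc}(\varphi)^2\max_{s\le n}\max_{i}\,\mathbb E^s_{i,i}\prod_{t=0}^{s-1}\big(1+\kappa\,\mathbb I[I_t=J_t]\big).\tag{3}
$$

The substance of the paper lies in the following three propositions, which do not involve the model. Their constants are universal. Proposition 3 is proved in Section 4 and the other two in Section 5.

**Proposition 3.** *Let $P_1,P_2,\ldots\in\mathcal D_L$ satisfy $P_{k+\ell}=P_k$ for all $k$. Write $P_{k,k'}=P_{k+1}\cdots P_{k'}$ and*
$$
\bar H(t)=\frac1\ell\sum_{k=1}^\ell H(P_{k,k+t}),\qquad\bar D=\frac1\ell\sum_{k=1}^\ell D(P_k).
$$
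*Then*
$$
\sum_{j\ge0}2^{-j}e^{\bar H(2^j)}\le2^{15}(\bar D+1),\tag{4}
$$
*and for every integer $q\ge1$,*
$$
\sum_{t=1}^{2^q}e^{-\bar H(t)}\ge\frac{q^2}{2^{16}(\bar D+1)}.\tag{5}
$$

**Proposition 4.** *For all integers $q,K\ge1$ there is a pooling schedule with $M=2K$ for which all entries of $\alpha_s\alpha_{s-1}\cdots\alpha_{s-t+1}$ are at most $2880\,q/(Kt)$, whenever $1\le t\le\min(s,2^q)$.*

**Proposition 5.** *For every integer $R\ge1$ there is a doubly stochastic matrix $P$ of size $\nu\in[(2R)^R,4(2R)^R]$ and bandwidth at most $CR^6$, such that all entries of $P^t$ are at most $CR^7/t$ for $1\le t\le\nu$.*

*Proof of Theorem 1.* Call $t\in\{0,\dots,n-1\}$ *informative* if $\operatorname{Var}_{\pi_t}(h_{t,n})\ge v/2$. These variances are at most $\kappa$, so the number $\ell$ of informative times is at least $vn/(2\kappa)$. List them as $t_1>\dots>t_\ell$ and put $t_0=n$. At these times $c_{t,n}\ge a:=v/(2\epsilon\kappa^2)$.

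Let $P_k$ be the transition matrix of $I$ from time $t_{k-1}$ to time $t_k$, and extend $(P_k)$ with period $\ell$. By (1), $\bar D\le\beta n/\ell\le2\kappa\beta/v$.

Start both chains at the same uniform point of $[L]$. By double stochasticity, $I$ is uniform modulo $L$ at all times. Let $S=\{k_1<\dots<k_p\}\subset[\ell]$ and $k_0=0$. Conditioning on $I$ and applying Jensen's inequality gives
$$
\mathbb P(I_{t_k}=J_{t_k}\ \forall k\in S)=\mathbb E\prod_{b=1}^pP_{k_{b-1},k_b}\big(I_{t_{k_{b-1}}},I_{t_{k_b}}\big)\ge\prod_{b=1}^pe^{-H(P_{k_{b-1},k_b})}.
$$
By (1), the first factor on the right is at least $1/(e(2\beta n+3))$. Define
$$
\Xi_d=\sum_{S\subset[d]}a^{|S|}\prod_{b=2}^{|S|}e^{-H(P_{k_{b-1},k_b})}.
$$
Expanding the product in (2), we obtain
$$
\sigma_n^2\ge\frac{\operatorname{Var}_{\pi_n}(\varphi)}{\epsilon e(2\beta n+3)}\,\Xi_\ell.\tag{6}
$$

Split each subset of $[2\ell]$ at $\ell$ and discard the factor joining its two parts, which is at most one. This shows that $\Xi_{2\ell}\le\Xi_\ell^2$.

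Now let $T$ be an integer such that
$$
a\sum_{t=1}^Te^{-\bar H(t)}\ge e^2,\tag{7}
$$
and put $p=\lfloor\ell/T\rfloor$. In $\Xi_{2\ell}$, keep only the sets whose first element lies in $[\ell]$ and which have exactly $p$ gaps, each of length at most $T$. Fix the gaps and apply Jensen's inequality to the average over the first element. By periodicity, each entropy is replaced by $\bar H$ evaluated at the corresponding gap. Hence
$$
\Xi_\ell^2\ge\Xi_{2\ell}\ge\ell a\Big(a\sum_{t=1}^Te^{-\bar H(t)}\Big)^p\ge a\,e^{2p},
$$
and so $\Xi_\ell\ge\sqrt a\,e^{\ell/T-1}$. By (5), condition (7) holds with $T=2^q$ for some $q\le C\sqrt\beta$. Substituting in (6) completes the proof. ∎

**Remark 1.** For the LEPF, after $t$ steps the chain $I$ is uniform on one of a family of blocks of $M$ sites, and the index of the block is binomial. Thus $H(\alpha^t)\le\log(CM\sqrt t)$. The matrices $P_k$ above are then powers of $\alpha$, with average exponent at most $2\kappa/v$. By concavity, $\bar H(t)\le\log(CM\sqrt t)$ with a larger constant, so (7) holds with $T\le CM^2$. Under Assumptions 1 and 2 the LEPF therefore has $\Lambda\ge cM^{-2}$, whatever the value of $\theta$.

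*Proof of Theorems 2 and 3.* We use Khasminskii's argument. Suppose that, for $t\le T$, every product of $t$ consecutive matrices has entries at most $u(t)$, and that
$$
\kappa\sum_{t=1}^Tu(t)\le\tfrac12.\tag{8}
$$
From any pair of starting points, the probability of collisions at prescribed times with successive gaps $d_1,\dots,d_p\le T$ is at most $u(d_1)\cdots u(d_p)$. Expanding a product of at most $T$ consecutive factors in (3) shows that its conditional expectation is at most $\sum_{p\ge0}2^{-p}=2$. By the Markov property,
$$
\sigma_n^2\le\kappa^2\epsilon^2\operatorname{osc}(\varphi)^2\,2^{\lceil n/T\rceil}.
$$

For Theorem 2, Proposition 4 gives (8) with $T=2^q$ and $q=\lfloor(M/(23040\kappa))^{1/2}\rfloor$.

For Theorem 3, place copies of the matrix $P$ of Proposition 5 along the diagonal of an infinite matrix. Replace each entry $P(x,y)$ by a $K\times K$ block with entries $P(x,y)/K$. The result has bandwidth at most $CKR^6$, and we may take $u(t)=CR^7/(Kt)$. Since $\log\nu\le CR^2$, condition (8) holds with $T=\nu\ge2^R$ and $K$ of order $\kappa R^9$. The bandwidth is then at most $C\kappa R^{15}$, and we choose $R$ as large as $\beta$ allows.

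If $M$ or $\beta$ is too small for these choices, it is bounded in terms of $\kappa$. It then suffices to bound the product in (3) by $(1+\kappa)^n$. ∎

## 4. Entropy growth on the line

The idea of the proof is to count how often independent trajectories change order. Bounded displacement limits the rate of such crossings. On the other hand, spreading over many sites forces many pairs to cross and then cross back. Each time scale therefore uses up part of one fixed allowance.

For $P\in\mathcal D_L$, define
$$
\operatorname{cr}(P)=\frac1L\sum_{x\in[L]}\ \sum_{x',y,y'}P(x,y)P(x',y')\big\{1-\operatorname{sgn}(x-x')\operatorname{sgn}(y-y')\big\}\ \ge0.
$$
The summand is invariant under a simultaneous shift of all variables by $L$. In this and similar sums, the restriction to $[L]$ may therefore be placed on any one variable.

**Lemma 1.** $\operatorname{cr}(P)\le16D(P)+4$.

*Proof.* The expression in braces is at most 2, and vanishes unless $(x-x')(y-y')\le0$. In that case $|x-x'|\le|x-y|+|x'-y'|$, so one of the two displacements is at least $|x-x'|/2$. By symmetry we may suppose it is $|x-y|$, at the cost of a factor 2. There are at most $4|x-y|+1$ possible values of $x'$, and summing gives the bound. ∎

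For two matrices $P,Q$, we measure how much the pasts and the futures of sites $x,y$ overlap by
$$
o^-(x,y)=\sum_a\sqrt{P(a,x)P(a,y)},\qquad o^+(x,y)=\sum_b\sqrt{Q(x,b)Q(y,b)}.
$$

**Lemma 2.** *For $P,Q\in\mathcal D_L$,*
$$
\frac1L\sum_{x\in[L]}\sum_y\big(o^-(x,y)\,o^+(x,y)\big)^4\ge\exp\{4H(P)+4H(Q)-7H(PQ)\}.
$$

*Proof.* Wrap both matrices around a ring whose size $N$ is a sufficiently large multiple of $L$. Neither side changes, so we may work with finite doubly stochastic matrices.

Let $(A,X,B)$ be a Markov chain with $A$ uniform and successive transitions $P,Q$. Given $(A,B)$, let $Y$ be an independent copy of $X$. Below, $H$ applied to random variables is Shannon entropy. Put
$$
p=H(P),\quad q=H(Q),\quad r=H(PQ),\quad d=H(Y|X),\quad z=H(A|X,Y)+H(B|X,Y).
$$
We have $H(A,X,B)=\log N+p+q$ and $H(Y|A,X,B)=H(X|A,B)=p+q-r$. Therefore
$$
z\ge H(A,B|X,Y)=2p+2q-r-d.\tag{9}
$$
In the other direction,
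$$
H(A|X,Y)=H(A,Y|X)-d\le H(A|X)+H(Y|A)-d=2p-d.
$$
Similarly $H(B|X,Y)\le2q-d$. Comparing with (9) gives $d\le r$.

Apply Jensen's inequality to the sum defining $o^-(X,Y)$, with weights $\mathbb P(A=a|X,Y)$. This gives
$$
\mathbb E\log o^-(X,Y)\ge H(A|X,Y)+\tfrac12\mathbb E\log P(A,X)+\tfrac12\mathbb E\log P(A,Y)=H(A|X,Y)-p.
$$
In the same way, $\mathbb E\log o^+(X,Y)\ge H(B|X,Y)-q$.

Finally let $\rho(x,y)=\mathbb P(Y=y|X=x)$. The left side of the lemma is at least $\mathbb E[(o^-o^+)^4(X,Y)/\rho(X,Y)]$. By Jensen's inequality and (9), its logarithm is at least
$$
d+4(z-p-q)\ge4p+4q-4r-3d\ge4p+4q-7r.\qquad∎
$$

**Lemma 3.** *For $P,Q\in\mathcal D_L$,*
$$
\operatorname{cr}(P)+\operatorname{cr}(Q)-\operatorname{cr}(PQ)\ge\tfrac14\exp\{4H(P)+4H(Q)-7H(PQ)\}.
$$

*Proof.* By double stochasticity, all three terms on the left are sums over pairs of paths $(a,x,b)$ and $(a',y,b')$, with weight $P(a,x)Q(x,b)P(a',y)Q(y,b')$. Put $s=\operatorname{sgn}(x-y)$ and
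$$
m^-=\sum_{a,a'}P(a,x)P(a',y)\operatorname{sgn}(a-a'),\qquad m^+=\sum_{b,b'}Q(x,b)Q(y,b')\operatorname{sgn}(b-b').
$$
Summing over the endpoints, the left side becomes
$$
\frac1L\sum_{x\in[L]}\sum_y\big(1-sm^--sm^++m^-m^+\big).
$$
If $x\ne y$ the summand equals $(1-sm^-)(1-sm^+)$. If $x=y$ then $m^\pm=0$. In both cases it is at least $(1-|m^-|)(1-|m^+|)$.

Consider the probability distributions $\mu(a,a')=P(a,x)P(a',y)$ and $\mu'(a,a')=\mu(a',a)$. By antisymmetry of the sign, $|m^-|\le\frac12\sum|\mu-\mu'|$. The Cauchy–Schwarz inequality then gives
$$
1-|m^-|\ge\sum\min(\mu,\mu')\ge\tfrac12\Big(\sum\sqrt{\mu\mu'}\Big)^2=\tfrac12\,o^-(x,y)^4.
$$
Likewise $1-|m^+|\ge\frac12o^+(x,y)^4$, and Lemma 2 completes the proof. ∎

*Proof of Proposition 3.* Put
$$
z_j=2^{-j}e^{\bar H(2^j)},\qquad x_j=\frac{2^{-j}}\ell\sum_{k=1}^\ell\operatorname{cr}(P_{k,k+2^j}).
$$
Apply Lemma 3 to $P_{k,k+2^j}$ and $P_{k+2^j,k+2^{j+1}}$, and average over $k$. By Jensen's inequality,
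$$
x_j-x_{j+1}\ge2^{-j-3}\exp\{8\bar H(2^j)-7\bar H(2^{j+1})\}=2^{-10}z_j^8/z_{j+1}^7.
$$
Since $x_j\ge0$, telescoping and Lemma 1 give $\sum_jz_j^8/z_{j+1}^7\le2^{10}(16\bar D+4)$.

The arithmetic–geometric mean inequality gives $8z_j\le z_j^8/z_{j+1}^7+7z_{j+1}$. Summing over $j<j_0$, we obtain
$$
\sum_{j<j_0}z_j\le2^{10}(16\bar D+4)+7z_{j_0}.
$$
By (1) and concavity of the logarithm, $z_{j_0}\le e(2\bar D+3)$. This proves (4).

Since $\bar H$ is non-decreasing, the Cauchy–Schwarz inequality gives
$$
\sum_{t=1}^{2^q}e^{-\bar H(t)}\ge\frac12\sum_{j=1}^q\frac1{z_j}\ge\frac{q^2}{2\sum_jz_j},
$$
and (5) follows. ∎

## 5. Construction of the schedules

### 5.1. A pooling schedule

Identify half-group $2k+s$ with $(k,s)\in\mathbb Z\times\{0,1\}$, and call $s$ its *lane*. Matrices act as Markov transitions, composed from left to right.

A *gate* acts within each pair $\{(k,0),(k,1)\}$ as the identity, as the flip of the two lanes, or by uniform averaging, the choice being periodic in $k$. Let $F$ be the gate which flips everywhere, and let $U$ be the translation $x\mapsto x+1$ of half-groups. At the level of half-groups, a step of a pooling schedule is precisely a matrix $GU$ with $G$ a gate.

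Let $S$ move $(k,1)$ to $(k+1,1)$ and fix $(k,0)$. We first work with words whose letters are $S$, $S^{-1}$ and gates. The *value* of a word is the product of its letters.

Let $E_j$ replace $k$ by a uniform element of its block $\{k':\lfloor k'/2^j\rfloor=\lfloor k/2^j\rfloor\}$, leaving the lane unchanged. Call the block odd or even according to the parity of $\lfloor k/2^j\rfloor$. Let $F_j$ flip in odd blocks, let $G_j$ average in odd blocks, and let $G_j'$ average in even blocks. Each acts as the identity elsewhere. These three gates and $S^{2^j}$ commute with $E_j$.

**Lemma 4.** $E_j\,F_j\,S^{2^j}\,G_j\,S^{-2^{j+1}}\,G_j'\,S^{2^j}\,F_j=E_{j+1}$.

*Proof.* Treating blocks as single sites reduces the claim to $j=0$. Follow the two pairs $\{(2b,0),(2b+1,0)\}$ and $\{(2b,1),(2b+1,1)\}$.

After $F_0S$ they occupy $\{(2b,0),(2b+2,1)\}$ and $\{(2b+1,1),(2b+1,0)\}$. Thus $G_0$ averages the second pair and leaves the first alone.

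After $S^{-2}$ they occupy $\{(2b,0),(2b,1)\}$ and $\{(2b-1,1),(2b+1,0)\}$. Thus $G_0'$ averages only the first pair.

Finally $SF_0$ returns both pairs to their original positions. ∎

Averaging at scale $2^j$ thus takes $O(2^j)$ letters, nearly all of which are shifts. The key step is to interrupt these shifts with averaging at smaller scales.

Choose the integer $r$ with $6q\le2^r<12q$. Let $\mathsf A_j$ be the empty word for $j\le0$, let $\mathsf S_0^\pm=S^{\pm1}$, and for $j\ge0$ define
$$
\mathsf A_{j+1}=\mathsf A_j\,F_j\,\mathsf S_j^+\,G_j\,\mathsf S_j^-\,\mathsf S_j^-\,G_j'\,\mathsf S_j^+\,F_j,\qquad 
\mathsf S_{j+1}^\pm=\mathsf S_j^\pm\,\mathsf A_{j-r}\,\mathsf S_j^\pm.\tag{10}
$$

**Lemma 5.** *Let $0\le j\le q$.*

*(a) The value of $\mathsf A_j$ is $E_j$. The value of $\mathsf S_j^\pm$ is $S^{\pm2^j}E_i$ for some $i\le j$.*

*(b) The lengths $a_j$ of $\mathsf A_j$ and $s_j$ of $\mathsf S_j^\pm$ satisfy $a_j\le12\cdot2^j$ and $s_j\le2^{j+1}$.*

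*(c) In the periodic word $\cdots\mathsf S_q^+\mathsf S_q^+\cdots$, any $18\cdot2^j$ consecutive letters contain a complete copy of $\mathsf S_j^+$ or $\mathsf S_j^-$.*

*Proof.* (a) Use induction. For $i\le j$, the matrix $E_i$ commutes with $S^{2^j}$, which gives the claim for $\mathsf S_{j+1}^\pm$. In the value of $\mathsf A_{j+1}$, the initial $E_j$ commutes with all subsequent factors and absorbs every $E_i$ with $i\le j$. Lemma 4 then applies.

(b) We have $a_{j+1}=a_j+4s_j+4$ and $s_{j+1}=2s_j+a_{j-r}$. A joint induction gives $a_j\le12\cdot2^j$ and $s_j\le(1+6j2^{-r})2^j$. The last expression is at most $2^{j+1}$ because $6q\le2^r$.

(c) Induction on $k$ in (10) shows the following. For $k\ge j$, the word $\mathsf S_k^\pm$ consists of copies of $\mathsf S_j^\pm$ separated by at most $a_j+2$ letters, and it begins and ends with such a copy. For $k>j$, the same holds for $\mathsf A_k$, except that it has $a_j+1$ additional letters at the beginning and one at the end. In this induction, a word $\mathsf A_k$ with $k\le j$ is simply counted as a separator. Hence $2s_j+a_j+2\le18\cdot2^j$ consecutive letters always contain a complete copy. ∎

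*Proof of Proposition 4.* Write the periodic word as $(w_p)_{p\in\mathbb Z}$. The word $\mathsf S_j^\pm$ contains $\mathsf A_{j-1-r}$. By Lemma 5, for $j\le q$, the product of any $18\cdot2^j$ consecutive letters therefore has entries at most $2^{r+1-j}\le24q\,2^{-j}$.

It remains to express letters as pooling steps. Since $S=UF$, we have
$$
S^{-1}U^2=FU,\qquad GU^2=(GU)(U),\qquad SU^2=(U)(FU)(U).
$$
So for every letter $w$, the matrix $wU^2$ is a product of at most three steps. Conjugation by $U^2$ fixes $S$ and maps gates to gates, so $w_p'=U^{-2p}w_pU^{2p}$ is again a letter. Moreover,
$$
(w_p'U^2)\cdots(w_{p'}'U^2)=U^{-2p}\,w_p\cdots w_{p'}\,U^{2p'+2},
$$
and translations do not change the largest entry.

Expand each $w_p'U^2$ into steps. This gives a sequence $(B_k)_{k\in\mathbb Z}$, all of whose gates have period $2^q$ in the processor index. Any $60\cdot2^j$ consecutive steps contain the expansions of $18\cdot2^j$ consecutive letters. For $60\le t\le2^q$, choose $j$ with $60\cdot2^j\le t<120\cdot2^j$. The product of any $t$ consecutive steps then has entries at most $2880q/t$. This bound is trivial for $t<60$.

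Use $B_{-t}$ as the pooling step at time $t$. Passing from half-groups to particles divides all entries of these products by $K$. ∎

### 5.2. A time-independent matrix

A fixed matrix cannot interrupt a shift at chosen times. We use nested side loops instead, which delay the chain by random amounts.

A *line* is a finite set of sites with an entrance, an exit and a non-negative matrix. The row of the exit and the column of the entrance are zero, and all other rows and columns sum to one. Lines are joined in series by a transition of probability one from an exit to the next entrance.

Given a line $\mathcal L$, form $\operatorname{loop}(\mathcal L)$ by adding a new entrance and a new exit, which we call *junctions*. From the new entrance, and also from the exit of $\mathcal L$, the chain moves with equal probabilities to the entrance of $\mathcal L$ or to the new exit. This is again a line. A traversal of it passes through $\mathcal L$ a number $\Gamma$ of times, where $\mathbb P(\Gamma=k)=2^{-k-1}$. Thus $\mathbb E\Gamma=1$ and $\operatorname{Var}\Gamma=2$.

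Let $\mathcal L_0$ be a single site. Let $\mathcal L_{j+1}$ consist, in series, of $R$ copies of $\mathcal L_j$, then $\operatorname{loop}(\mathcal L_j)$, then $R$ more copies of $\mathcal L_j$. Joining the exit of $\mathcal L_R$ to its entrance gives a doubly stochastic matrix $P$.

The number $\nu_j$ of sites in $\mathcal L_j$ satisfies $\nu_{j+1}=(2R+1)\nu_j+2$. Hence
$$
(2R)^j\le\nu_j\le4(2R)^j\quad(j\le R),\qquad3\nu_j\le\nu_{j+1}\le5R\nu_j.
$$
Put $\nu=\nu_R$. Every path through $\mathcal L_j$ visits at least $(2R)^j$ sites, even if directions are ignored. Let $\tau_j$ be the number of site visits in a traversal of $\mathcal L_j$.

**Lemma 6.** *For $j\le R$, $\mathbb E\tau_j=\nu_j$ and $\max_t\mathbb P(\tau_j=t)\le CR^3/\nu_j$.*

*Proof.* The mean satisfies the same recursion as $\nu_j$. Also $\operatorname{Var}\tau_{j+1}=(2R+1)\operatorname{Var}\tau_j+2\nu_j^2$, so $\mathbb E\tau_j^2\le2\nu_j^2$ by induction. The characteristic functions satisfy
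$$
|\chi_{j+1}|=|\chi_j|^{2R}/|2-\chi_j|,\qquad|2-\chi_j|^2\ge1+|1-\chi_j|^2.
$$

Let $j\ge1$ and $1/\nu_j\le|\omega|\le\pi$. We claim there is $i<j$ with $|\omega|\nu_i\le\pi$ and $|1-\chi_i(\omega)|\ge1/(20R)$. If $|\omega|>1/2$, take $i=0$. Otherwise take the largest $i$ with $|\omega|\nu_i\le1/2$. Then $|\omega|\nu_i>1/(10R)$, and Taylor's formula gives $|1-\chi_i(\omega)|\ge|\omega|\nu_i/2$.

Since $(2R)^{j-1-i}\ge|\omega|\nu_j/(8\pi R)$, it follows that
$$
|\chi_j(\omega)|\le|2-\chi_i(\omega)|^{-(2R)^{j-1-i}}\le\exp(-c|\omega|\nu_j/R^3).
$$
Fourier inversion gives the bound. ∎

*Proof of Proposition 5.* For each $j$, the sites divide into copies of $\mathcal L_j$ and the junctions of the loops $\operatorname{loop}(\mathcal L_i)$ with $i\ge j$. The copies are connected to the rest only at their ends. They are joined either directly in pairs, or four ends at a time around a pair of junctions.

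*Bandwidth.* Feige [7] proved that if every ball of radius $r\ge1$ in a connected graph on $\nu\ge2$ vertices has at most $\Delta r$ vertices, then the vertices can be numbered so that adjacent ones differ by at most $C\Delta(\log\nu)^4$.

Consider the undirected graph of $P$. Given $r$, take the least $j\le R$ with $(2R)^j>r+1$. A path of length $r$ cannot cross a copy of $\mathcal L_j$, so a ball of radius $r$ meets at most seven copies and four junctions. It thus has at most $11\nu_j\le CRr$ sites. If there is no such $j$, then $\nu\le8r$. Feige's theorem now gives a numbering with bandwidth at most $CR(\log\nu)^4\le CR^6$.

*Visits to a site.* A traversal of $\mathcal L_R$ visits each site $y$ once on average, because $\mathbb E\Gamma=1$. Enclosing a line in a loop changes a visiting probability $p$ to $p/(1+p)$. So a traversal visits $y$ with probability at least $1/(R+1)$. Consequently, from any starting site, the expected number of visits to $y$ up to the exit of $\mathcal L_R$ is at most $R+1$. At most five further traversals begin by time $\nu$. Hence
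$$
\sum_{s=0}^\nu P^s(x,y)\le R+6\qquad\text{for all }x,y.\tag{11}
$$

*Decay of the entries.* From any site of $\mathcal L_j$, the expected number of site visits up to its exit is at most $\nu_0+\dots+\nu_j\le2\nu_j$, by induction on $j$. After that, at most two junctions are visited before the entrance of a copy of $\mathcal L_j$.

Let $\xi$ be the time at which the chain first completes a traversal of a copy of $\mathcal L_j$, from entrance to exit. From any start, $\mathbb E\xi\le4\nu_j$. The Markov property therefore gives $\mathbb P(\xi>t)\le2^{-\lfloor t/(8\nu_j)\rfloor}$.

Given the copy and the time at which it is entered, the duration of this traversal has the law of $\tau_j$. Decompose according to the copy and the value of $\xi$. Lemma 6 and (11) give, for $t\le\nu$,
$$
P^t(x,y)\le2^{-\lfloor t/(8\nu_j)\rfloor}+CR^3(R+6)/\nu_j.
$$
If $t\ge32R^2$, take the largest $j$ with $\nu_j\le t/(32R^2)$. Then $\nu_j\ge t/(160R^3)$, and the first term is at most $2^{-4R^2}\le1/\nu$. Thus $P^t(x,y)\le CR^7/t$. For $t<32R^2$ this bound is trivial. ∎

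## 6. Interpretation of results and discussion

The two logarithms in Corollary 1 have different sources. Think of $e^{\bar H(t)}$ as the number of ancestors available to a particle after $t$ steps. Locality permits order $Mt$ of them, and even that would leave order $(\log n)/M$ collisions. Inequality (4) says that this maximal spreading cannot occur at many time scales at once. The $\log n$ dyadic scales have to share it, which costs a second logarithm. The recursion (10) shares it equally, and Proposition 4 shows that (5) is sharp up to a constant factor.

The LEPF is far from this limit because pooling at every step makes ancestral lines diffusive. Refraining from pooling lets the two lanes move past each other and reach distant particles, with no additional messages.

Our results concern the asymptotic variance, with $N\to\infty$ taken before $n\to\infty$. The schedules have long spatial periods and the constants are large, so we make no claim about performance at moderate $M$ or $m$. Theorem 1 also does not cover interactions chosen in response to the particles, as in [14].

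For time-independent matrices we have not found the sharp order. Theorems 1 and 3 place the optimal growth rate between $\exp(-C\beta^{1/2})$ and $C\exp(-c\beta^{1/15})$. The exponent $1/15$ has not been optimised, and we do not know whether a fixed matrix can attain $1/2$.

## References

[1] M. Bolić, P. M. Djurić, S. Hong, Resampling algorithms and architectures for distributed particle filters, *IEEE Trans. Signal Process.* 53 (2005).

[2] F. Cérou, P. Del Moral, A. Guyader, A nonasymptotic theorem for unnormalized Feynman–Kac particle models, *Ann. Inst. H. Poincaré Probab. Statist.* 47 (2011).

[3] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.

[4] P. Diaconis, R. L. Graham, Spearman's footrule as a measure of disarray, *J. Roy. Statist. Soc. B* 39 (1977).

[5] P. Diaconis, S. Holmes, R. M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.* 10 (2000).

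[6] R. L. Dobrushin, Central limit theorem for nonstationary Markov chains I, *Theory Probab. Appl.* 1 (1956).

[7] U. Feige, Approximating the bandwidth via volume respecting embeddings, *J. Comput. System Sci.* 60 (2000).

[8] N. Halberstam, T. Hutchcroft, Collisions of random walks in dynamic random environments, arXiv:2009.13951.

[9] K. Heine, N. Whiteley, Fluctuations, stability and instability of a distributed particle filter with local exchange, *Stochastic Process. Appl.* 127 (2017) 2508–2541.

[10] K. Heine, N. Whiteley, A. T. Cemgil, Parallelising particle filters with butterfly interactions, arXiv:1812.01502.

[11] W. Hoeffding, H. Robbins, The central limit theorem for dependent random variables, *Duke Math. J.* 15 (1948).

[12] D. Sen, Particle filter efficiency under limited communication, arXiv:1904.09623 (an early version is joint with A. H. Thiery).

[13] T. Tao, Sumset and inverse sumset theory for Shannon entropy, *Combin. Probab. Comput.* 19 (2010).

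[14] N. Whiteley, A. Lee, K. Heine, On the role of interaction in sequential Monte Carlo algorithms, *Bernoulli* 22 (2016).

## Appendix A. Auxiliary proofs

Put $w_t^i=W_t^i/\gamma_t(1)$, $\eta_0^i=\pi_0$ and $\bar\varphi=\varphi-\pi_n(\varphi)$. Then $w_t^i\le\delta^t$, and both $w_t^i$ and $\eta_t^i$ are determined by the particles before time $t$. For $t\ge1$ and bounded $\psi$,
$$
w_t^i\eta_t^i(\psi)=\sum_j\alpha_t^{ij}w_{t-1}^j(\bar Q_t\psi)(\zeta_{t-1}^j).\tag{12}
$$

*Proof of Proposition 1.* Run Algorithm 1 on $\mathbb Z$, generating each particle from its own independent uniform variable. Let $b$ bound the bandwidths of $\alpha_1,\dots,\alpha_n$. Then $(w_n^i,\zeta_n^i)$ depends only on variables whose indices are within distance $nb$ of $i$, and the construction commutes with shifts by $L$.

The sums of $w_n^i\bar\varphi(\zeta_n^i)$ over successive periods thus form a bounded, stationary, finitely dependent sequence. So do the sums of $w_n^i$. By (12), $\mathbb E[w_n^i\bar\varphi(\zeta_n^i)]=0$ and $\mathbb Ew_n^i=1$.

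The algorithm on the ring can be coupled to agree with this one at all but $2nb$ indices. The central limit theorem for finitely dependent sequences [11], the law of large numbers and Slutsky's theorem now give the result, with
$$
\sigma_n^2=\lim_{N\to\infty}\frac1N\,\mathbb E\Big(\sum_{i=1}^Nw_n^i\bar\varphi(\zeta_n^i)\Big)^2.\qquad∎
$$

*Proof of Proposition 2.* Let $\psi_t=\bar Q_{t,n}\bar\varphi$. On the ring, (12) and the column sums show that $\sum_iw_t^i\psi_t(\zeta_t^i)$ is a centred martingale in $t$. Adding its conditional variances and letting $N\to\infty$ gives
$$
\sigma_n^2=\sum_{t=0}^n\frac1L\sum_{i\in[L]}\mathbb E\big[(w_t^i)^2\operatorname{Var}_{\eta_t^i}(\psi_t)\big],\tag{13}
$$
where the expectations refer to the algorithm on $\mathbb Z$.

For $t\ge1$, both $\eta_t^i$ and $\pi_t$ are mixtures of the measures $f(x,\cdot)$. Hence $\eta_t^i\ge\pi_t/\epsilon$ for all $t$, and for every bounded $\psi$,
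$$
\operatorname{Var}_{\eta_t^i}(\psi)\ge\epsilon^{-1}\operatorname{Var}_{\pi_t}(\psi).\tag{14}
$$

Fix $s$ and put $Y_t^i=w_t^ih_{t,s}(\zeta_t^i)$, so that $Y_s^i=w_s^i$. By (12) and conditional independence,
$$
\mathbb E[Y_t^iY_t^j\mid\zeta_0,\dots,\zeta_{t-1}]=(\alpha_tY_{t-1})^i(\alpha_tY_{t-1})^j\big(1+r_t^i\,\mathbb I[i=j]\big),\qquad r_t^i=\frac{\operatorname{Var}_{\eta_t^i}(h_{t,s})}{\eta_t^i(h_{t,s})^2}.
$$
At $t=0$ the first two factors are replaced by one. We have $r_s^i=0$. The bounds on $h_{t,s}$ and (14) give $c_{t,s}\le r_t^i\le\kappa$. All terms are non-negative, so iteration yields
$$
\mathbb E^s_{i,i}\prod_{t<s}\big(1+c_{t,s}\mathbb I[I_t=J_t]\big)\le\mathbb E(w_s^i)^2\le\mathbb E^s_{i,i}\prod_{t<s}\big(1+\kappa\,\mathbb I[I_t=J_t]\big).\tag{15}
$$
Keeping only the term $t=n$ in (13), and using (14) and (15), proves (2).

For (3), define the Markov kernels $R_t(x,dy)=f(x,dy)h_{t,n}(y)/f(h_{t,n})(x)$. They satisfy $R_t(x,\cdot)\ge\epsilon^{-2}R_t(x',\cdot)$, so each contracts oscillations by the factor $1-\epsilon^{-2}$ [6]. Moreover,
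$$
\psi_t=h_{t,n}\cdot\big(R_{t+1}\cdots R_n\varphi-\pi_n(\varphi)\big),
$$
and $\pi_n(\varphi)$ is the average of $R_{t+1}\cdots R_n\varphi$ under the probability measure $h_{t,n}\pi_t$. Therefore $|\psi_t|\le\kappa(1-\epsilon^{-2})^{n-t}\operatorname{osc}(\varphi)$. Substituting this and (15) in (13), and summing the geometric series, proves (3). ∎
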